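# The Asymptotic Memory–Imbalance Frontier of Online Experimental Design with Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online assignment to two equally likely treatments when the design can retain only $S$ bits between arrivals. For $n$ independent standard Gaussian covariate vectors in $\mathbb R^d$, with $d\to\infty$, $n/d\to\infty$ and $S=o(d^2)$, the smallest expected squared imbalance is

$$(1+o(1))\left[\frac{\pi d^2}{8}+\frac{nd}{\ln d}\;g\!\left(\frac{\pi}{8}\,d\ln d\cdot 4^{-S/d}\right)\right],$$

where $g(x)=x$ for $x\le1$ and $g(x)=1+\ln x$ for $x\ge 1$. In particular, a fixed number of bits per covariate gives no asymptotic gain over coin flips. Removing a fraction $\theta\in(0,1)$ of the imbalance takes $(\theta/2+o(1))\,d\log_2d$ bits. This first-order law also holds for independent, symmetric, uniformly bounded coordinates of unit variance, including binary ones. Finally, we show that the kernel version of the Balancing Walk Design's guarantee requires memory polynomial in $n$ for Sobolev kernels of integer order.

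## 1 Introduction

Balancing covariates makes a randomized experiment more precise. When subjects arrive one at a time, a design can correct an imbalance only if it remembers something about the earlier assignments.

Arbour, Dimmery, Mai and Rao (2022) put computational efficiency first among their requirements for an online design. Their Balancing Walk Design remembers one running sum of $d$ real numbers. For outcomes linear in the covariates, it replaces the linear growth of the squared imbalance by logarithmic growth. They add in a footnote that nonlinear features admit the same guarantee at a higher computational cost.

We ask how far this economy can be pushed. Could a short sketch of the running sum deliver most of the benefit? Could nonlinear balance be had with a comparably small state? We give three results.

First, for Gaussian covariates with $d\to\infty$ and $n/d\to\infty$, we determine the optimal imbalance up to a factor $1+o(1)$ for every memory size $S=o(d^2)$. The formula changes form at

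$$S_c=\frac d2\log_2\left(\frac\pi8\,d\ln d\right).$$

Above $S_c$, each extra bit per covariate divides the loss due to memory by four. Below $S_c$, the optimum is attained by ignoring some covariates and tracking the rest at a precision that does not depend on $S$.

Second, the need for $\frac12\log_2 d$ bits per covariate is not caused by real-valued inputs. It persists when each covariate is a single fair bit.

Third, for any covariate distribution and any $d$ orthonormal features of joint norm $O(\sqrt d)$, halving the squared imbalance requires $\Omega(d)$ bits. This makes the extra cost of nonlinear balance unavoidable for Sobolev kernels.

The lower bounds permit unlimited computation, a free clock and free randomness. They impose no unbiasedness or robustness requirement.

Section 2 reviews related work and Section 3 sets up the problem. Section 4 gives the results and a design that attains the frontier. Proofs are in the appendix.

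## 2 Related Work

The Balancing Walk Design builds on the self-balancing walk (Alweiss, Liu and Sawhney, 2021) and kernel thinning (Dwivedi and Mackey, 2021). Its error analysis follows Harshaw et al. (2024). Kulkarni, Reis and Rothvoss (2024) removed the logarithm from the underlying sub-Gaussian bound, and Aden-Ali (2026) did so in linear time. Bansal and Spencer (2020) and Fiedler et al. (2026) study random arrivals. None of these results restricts the number of stored bits. Our term $\pi d^2/8$ is the elementary equilibrium of greedy assignment with unlimited memory. The contribution here is the dependence on $S$.

Memory lower bounds for online allocation go back to Alon, Gurel-Gurevich and Lubetzky (2010) and Benjamini and Makarychev (2012), who treat balls and bins. The closest results to ours concern passive observation of a stream. Braverman, Garg and Woodruff (2020) show that approximating a sum of coin flips needs logarithmic memory, and they prove a direct sum theorem. Braverman et al. (2024) extend this to several passes. Wu, Wang and Deng (2026) show that sample-efficient mean estimation needs order $d\log d$ working bits.

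We borrow from the coin problem the idea that each time scale makes a separate demand on memory. Those bounds hold up to constant factors in $S$, whereas locating our frontier near $S_c$ requires $S$ to within $o(d)$ bits. A design also controls the sum that it tracks, and the effect of that control enters the constant.

Several of our tools come from information theory. Kostina and Hassibi (2019) pair entropy bounds with lattice quantization for control over a rate-limited channel. Polyanskiy and Wu (2016) compare entropies using the regularity of Gaussian-smoothed densities. We also use stochastic localization (Eldan, 2013), Lindeberg replacement (see Korada and Montanari, 2011) and dithered quantization (Zamir and Feder, 1996).

## 3 Background and Problem Setting

Covariates $X_1,\dots,X_n\in\mathbb R^d$ are independent and identically distributed. Unit $i$ receives $z_i\in\{-1,1\}$ on arrival. Write $|\cdot|$ for the Euclidean norm and $W_i=\sum_{j\le i}z_jX_j$.

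**Definition.** An *$S$-bit design* has states $M_i$ in a set of size $2^S$, a fixed initial state $M_0$, and arbitrary measurable rules

$$(z_i,M_i)=F_i(M_{i-1},X_i,\sigma).$$

Here $\sigma$ is a read-only random seed of any length, independent of the covariates. The design is *fair* if $\Pr(z_i=1\mid X_1,\dots,X_n)=1/2$ for all $i$. Let $D(n,d,S)$ be the infimum of $\mathbb E|W_n|^2$ over all $S$-bit designs, fair or not.

Bernoulli randomization gives $\mathbb E|W_n|^2=nd$ when $\mathbb EX_iX_i^\top=I$. To relate this to estimation, let $\mu_i$ be the average of unit $i$'s two potential outcomes, and let $y_i$ be its observed outcome. The estimator $\hat\tau=\frac2n\sum_i z_iy_i$ of the sample average treatment effect $\tau$ satisfies

$$\hat\tau-\tau=\frac2n\sum_i z_i\mu_i .$$

If $\mu_i=\langle\beta,X_i\rangle$, the mean squared error averaged over unit vectors $\beta$ is $4\,\mathbb E|W_n|^2/(n^2d)$. So $D/(nd)$ is the best such error relative to Bernoulli randomization.

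We use two covariate models.

**Assumption G.** $X_i\sim N(0,I_d)$.

**Assumption B.** The coordinates of $X_i$ are independent and symmetric, have variance one, and are bounded in absolute value by a fixed $K$.

The letters $C,c$ denote positive constants that may change from line to line. Subscripts indicate their dependence on parameters.

## 4 Online Assignment with Bounded Memory

Let $g(x)=x$ for $0\le x\le1$ and $g(x)=1+\ln x$ for $x\ge1$.

**Theorem 1 (Main).** *Under Assumption G, let $d\to\infty$, $n/d\to\infty$ and $0\le S=o(d^2)$. Put $x=\frac\pi8\,d\ln d\cdot4^{-S/d}$. Then*

$$D(n,d,S)=(1+o(1))\left[\frac{\pi d^2}8+\frac{nd}{\ln d}\,g(x)\right].$$

*The upper bound is attained by fair designs. The lower bound holds without the condition $S=o(d^2)$.*

For $S\ge S_c$, the formula reads $(1+o(1))\frac\pi8d^2\,(1+n4^{-S/d})$.

The lower bound follows the design's best estimate of its own imbalance, $m_i=\mathbb E[W_i\mid M_i]$. Whatever this estimate forgets can never be corrected. Each arrival spreads out the law of $m_i$, and the choice of one sign can offset this spreading only at coarse scales. At finer scales the design must either spend memory or forget. Lemma 4 measures how forgetting is shared between rounding the estimate and discarding whole directions. That competition produces the two branches of $g$.

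### 4.1 A Design Attaining the Frontier

The design is a greedy walk whose state is rounded to a randomly moved net. Fix radii $r,R$, an epoch length $n_0$, and a periodic set $\mathcal N$ that comes within distance $r$ of every point of $\mathbb R^d$.

> **Algorithm 1 (Dithered Greedy Walk).** At the start of each epoch of $n_0$ arrivals, set $w\gets0$ and read a fresh fair sign $\zeta$ from the seed. For each arrival $X_i$:
>
> 1. Let $u=w/|w|$, or a fixed unit vector if $w=0$. Choose $z\in\{\pm1\}$ with $z\langle u,X_i\rangle\le0$, and assign treatment $\zeta z$.
> 2. Using the seed, form $\mathcal N_i=O_i(\mathcal N+U_i)$. Here $O_i$ is a fresh uniform orthogonal matrix and $U_i$ is a fresh uniform point of a period cell.
> 3. Replace $w$ by the point of $\mathcal N_i$ nearest to $w+zX_i$. Store its index among the points of $\mathcal N_i$ of norm at most $R$.
> 4. If $|w|>R$, or there are more than $2^S/2$ such points, enter a failure state and use coin flips until the epoch ends.

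**Proposition 1.** *Let $d\to\infty$, $d4^{-S/d}\to0$ and $S=o(d^2)$. With suitable parameters, Algorithm 1 is a fair $S$-bit design such that, uniformly in $n$,*

$$\mathbb E|W_n|^2\le(c_0+o(1))\,d^2\,(1+n4^{-S/d}).$$

*Here $c_0=\pi/8$ under Assumption G, and $c_0=C_K$ under Assumption B.*

Below $S_c$ we run the algorithm on a subset of the coordinates.

### 4.2 Bounded Covariates

**Theorem 2.** *Under Assumption B, for all $n\ge d\ge2$ and $S\ge0$,*

$$\frac{D(n,d,S)}{nd}\ge1-\frac{2S}{d\log_2d}-\frac{C_K}{\ln d}.$$

*If $d\to\infty$, $n/d\to\infty$ and $2S/(d\log_2d)\to\theta\in[0,\infty)$, then $D/(nd)\to\max(1-\theta,0)$.*

For $\pm1$ coordinates, the vectors $x_i=X_i/\sqrt d$ have unit norm, as Arbour et al. require. So if $\theta<1$, every design has a fixed sequence of unit vectors on which $\mathbb E|\sum_i z_ix_i|^2\ge(1-\theta-o(1))n$. A guarantee of order $d\,\mathrm{polylog}(n)$ for all $n$ therefore cannot survive this much compression.

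### 4.3 Nonlinear Features

In this subsection the covariates are i.i.d. in an arbitrary measurable space.

**Theorem 3.** *Suppose $f$ takes values in $\mathbb R^d$, $\mathbb Ef(X_1)f(X_1)^\top=I_d$ and $|f|\le K\sqrt d$. For all $n,S\ge1$, every $S$-bit design satisfies*

$$\mathbb E\Big|\sum_{i\le n}z_if(X_i)\Big|^2\ge nd\left(1-CK\sqrt{S/d}\right).$$

The memory order $d$ cannot be raised at this generality. For $d$ equally likely categories with normalized indicator features, alternating within each category uses $d$ bits and keeps the left side at most $d^2$.

**Corollary 1.** *Let $X_i$ be uniform on $[0,1]^p$, and let $\alpha\ge1$ be an integer. For every $S$-bit design with $S\ge1$ there is a smooth $\mu$, with all partial derivatives of order at most $\alpha$ bounded by one, such that*

$$\mathbb E\Big(\sum_{i\le n}z_i\mu(X_i)\Big)^2\ge c_{p,\alpha}\,n\,S^{-2\alpha/p}.$$

The kernel form of the ridge guarantee of Arbour et al. bounds the left side by $\mathrm{polylog}(n)\|\mu\|_{\mathcal H}^2$. When $\mathcal H$ is the Sobolev space of integer order $\alpha>p/2$, any design with this guarantee needs $n^{p/(2\alpha)}/\mathrm{polylog}(n)$ bits.

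## 5 Conclusion

In the two high-dimensional models studied here, an online design that removes most of the imbalance must store about $\frac12\log_2d$ bits per covariate. For Gaussian covariates and $S=o(d^2)$, the whole trade-off has a closed asymptotic form.

These results have limits. The error terms may decay slowly in $d$, and we report no simulations. Algorithm 1 shows what is attainable, but we do not claim that it is fast or robust to misspecification. The frontier remains open under a robustness constraint, for unequal treatment probabilities, and for more than two treatments.

## Appendix A: Proofs

### A.1 Preliminaries

Throughout, $G\sim N(0,I_d)$ is independent of everything else, and $h$ is differential entropy in nats. For a square-integrable $Y$ and $s>0$, let $\varphi_{Y,s}$ be minus the log-density of $Y+\sqrt sG$. Define

$$h_Y(s)=h(Y+\sqrt sG),\qquad J_Y(s)=\mathbb E|\nabla\varphi_{Y,s}(Y+\sqrt sG)|^2,$$

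and set $h_Y(0)=h(Y)$. We use the following standard facts.

- **(F1)** De Bruijn's identity gives $h_Y'=J_Y/2$. Fisher information decreases under convolution, so $J_Y$ is nonincreasing and $J_Y(s)\le d/s$.
- **(F2)** Stam's inequality and the maximum entropy bound give
$$\tfrac d2\ln(2\pi es)\le\tfrac d2\ln\frac{2\pi ed}{J_Y(s)}\le h_Y(s)\le\tfrac d2\ln\big(2\pi e(s+\mathbb E|Y|^2/d)\big).$$
- **(F3)** $\nabla^2\varphi_{Y,s}(u)=I/s-\mathrm{Cov}(Y\mid Y+\sqrt sG=u)/s^2\preceq I/s$. Also $\mathbb E\Delta\varphi_{Y,s}(Y+\sqrt sG)=J_Y(s)$.
- **(F4)** Entropy decay along the Ornstein–Uhlenbeck semigroup gives
$$\mathrm{KL}\big(\nu*N(0,sI)\,\|\,N(0,(s+1)I)\big)\le\frac{\mathrm{KL}(\nu\,\|\,N(0,I))}{s+1}.$$

In every lower bound we condition on the seed, so the design is deterministic. Define

$$m_i=\mathbb E[W_i\mid M_i],\qquad Y_i=m_{i-1}+z_iX_i,\qquad L_i=\mathbb E|Y_i-m_i|^2 .$$

Since $X_i$ is independent of the past, $Y_i=\mathbb E[W_i\mid M_{i-1},X_i]$. Hence $m_i=\mathbb E[Y_i\mid M_i]$. As $W_i-Y_i=W_{i-1}-m_{i-1}$, Pythagoras' theorem gives $\mathbb E|W_N-m_N|^2=\sum_{i\le N}L_i$. The vector $W_N-m_N$ has mean zero given $M_N$ and all later covariates. Therefore, for $N\le n$,

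$$\mathbb E|W_n|^2=\sum_{i\le N}L_i+\mathbb E\Big|m_N+\sum_{N<i\le n}z_iX_i\Big|^2.\tag{1}$$

Fix $N$ with $d\le N\le n$. We denote averages over $i=1,\dots,N$ as follows.

| Quantity | $L_i$ | $h_{m_{i-1}}(s)$ | $h_{m_i}(s)$ | $h_{Y_i}(s)$ | $J_{m_{i-1}}(s)$ |
|---|---|---|---|---|---|
| Average | $L$ | $H(s)$ | $H^+(s)$ | $H^Y(s)$ | $J(s)$ |

The conditional mean of $z_iX_i$ given the past has norm at most one, because $\mathbb E|\langle u,X_i\rangle|\le1$ for unit $u$. Splitting $W_N$ into a martingale and a drift gives

$$\mathbb E|m_N|^2\le\mathbb E|W_N|^2\le(\sqrt{Nd}+N)^2\le4N^2.$$

The difference $H^+-H$ telescopes, and $m_0=0$. By (F2) and $\ln(1+y)\le4y^{1/4}$,

$$H^+(s)-H(s)\le\frac d{2N}\ln\Big(1+\frac{4N^2}{ds}\Big)\le3\sqrt{\frac dN}\sqrt{\frac ds}\qquad(0<s\le d).\tag{2}$$

### A.2 Proof of Theorem 1: Lower Bound

Let $\kappa=\sqrt{2/\pi}$.

**Lemma 1 (Terminal imbalance).** *Let $d\ge2$ and $V_j=V_{j-1}+z_jX_j$, where $V_0$ is square-integrable, all variables are adapted to a filtration, and $X_j\sim N(0,I_d)$ is independent of the past. Then*

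$$\mathbb E|V_T|^2\ge\frac{\pi d^2}{8}\big(1-e^{-T/d}\big).$$

*Proof.* Put $v_j=\mathbb E|V_j|^2$. By the arithmetic–geometric mean inequality,

$$v_j\ge v_{j-1}+d-2\kappa\sqrt{v_{j-1}}\ge\Big(1-\frac4{\pi d}\Big)v_{j-1}+\frac d2 .$$

The last recursion has fixed point $\pi d^2/8$. Iterate it from $v_0\ge0$. ∎

**Lemma 2 (Forgetting).** *If $Y$ is square-integrable and $Z$ is a conditional expectation of $Y$, then for $s>0$,*

$$h_Y(s)\le h_Z(s)+\frac{\mathbb E|Y-Z|^2}{2s}.$$

*Proof.* Let $\varphi=\varphi_{Z,s}$. Entropy is at most cross-entropy, so (F3) gives

$$h_Y(s)\le\mathbb E\varphi(Y+\sqrt sG)\le h_Z(s)+\mathbb E\langle\nabla\varphi(Z+\sqrt sG),Y-Z\rangle+\frac{\mathbb E|Y-Z|^2}{2s}.$$

The middle term vanishes because $\mathbb E[Y-Z\mid Z,G]=0$. ∎

**Lemma 3 (One sign).** *Let $m$ be a function of a finite-valued $M$. Let $X\sim N(0,I_d)$ be independent of $M$, and let $z=z(M,X)\in\{\pm1\}$. For $s\ge0$ and $t=s+1$,*

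$$h_{m+zX}(s)\ge h_m(t)-\frac{\ln2}t-\Big(\kappa+\frac1t\Big)\sqrt{J_m(t)}.$$

*Proof.* Given $M$, the density of $zX$ is at most twice the standard Gaussian density. By (F4) and convexity, the law of $m+zX+\sqrt sG$ has divergence at most $(\ln2)/t$ from that of $m+\sqrt tG$. With $\varphi=\varphi_{m,t}$, this says

$$h_{m+zX}(s)\ge\mathbb E\varphi(m+zX+\sqrt sG)-(\ln2)/t.$$

Condition on $M$. Let $\psi(y)=\varphi(m+\sqrt ty)$ have Hermite decomposition $\sum_j\psi_j$, and put $J_M=\mathbb E_G|\nabla\varphi(m+\sqrt tG)|^2$. The Gaussian Poincaré inequality gives $\sum_{j\ge1}\|\psi_j\|_2^2\le tJ_M$. By Mehler's formula,

$$F(y):=\mathbb E_G\,\varphi(m+y+\sqrt sG)=\sum_jt^{-j/2}\psi_j(y).$$

The sign affects only the odd part of $F$, so $\mathbb EF(zX)\ge\mathbb EF(X)-\mathbb E|F_{\rm odd}(X)|$. Since $\psi_1(X)$ is a centered Gaussian,

$$\mathbb E|F_{\rm odd}(X)|\le\kappa t^{-1/2}\|\psi_1\|_2+t^{-3/2}\Big(\sum_{j\ge3}\|\psi_j\|_2^2\Big)^{1/2}\le\Big(\kappa+\frac1t\Big)\sqrt{J_M}.$$

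Averaging over $M$ turns $\mathbb EF(X)$ into $h_m(t)$, and $\mathbb E\sqrt{J_M}\le\sqrt{J_m(t)}$. ∎

The next lemma is the main step. It improves the maximum entropy bound on $h(Y\mid M)$ when forgetting also lowers the entropy across a range of smoothing scales.

**Lemma 4 (Rounding versus discarding).** *Let $Y$ have a bounded density and a finite fourth moment. Let $M$ be finite-valued, $m=\mathbb E[Y\mid M]$ and $\ell=\mathbb E|Y-m|^2$. For $0<s_0<s_1$, put $\Lambda=\ln(s_1/s_0)$ and*

$$a=\frac2\Lambda\int_{s_0}^{s_1}\big(h_Y(s)-h_m(s)\big)ds,\qquad b=\frac2\Lambda\Big(h_m(s_1)-h_Y(s_0)+\frac\ell{2s_0}\Big).$$

*Then for all $\lambda\ge0$ and $\omega\ge1+\lambda$,*

$$2h(Y\mid M)\le d\ln\frac{2\pi}\omega+\omega\ell-\lambda a+b\ln(1+\lambda).$$

*Proof.* **Step 1: reveal $Y$ gradually.** Observe $M$ and the process $tY+\mathsf B_t$, where $\mathsf B$ is an independent Brownian motion. Let $Z_t$ and $\Gamma_t$ be the conditional mean and covariance of $Y$ at time $t$, and let $u(t)=\mathbb E\operatorname{tr}\Gamma_t$.

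The standard filtering equations say that $Z_0=m$ and $dZ_t=\Gamma_t\,d\widetilde{\mathsf B}_t$ for a Brownian motion $\widetilde{\mathsf B}$. Consequently,

$$u(T)=\ell-\int_0^T\mathbb E\operatorname{tr}\Gamma_t^2\,dt.$$

By Duncan's formula (Duncan, 1970), the mutual information between $Y$ and the observations up to time $T$, given $M$, is $\frac12\int_0^Tu$. Bounding the remaining entropy by cross-entropy against $N(Z_T,I/T)$, and integrating by parts, we get

$$2h(Y\mid M)\le\int_0^Tu+d\ln\frac{2\pi}T+Tu(T)=d\ln\frac{2\pi}T+\int_0^T\mathbb E\operatorname{tr}(2\Gamma_t-t\Gamma_t^2)\,dt.\tag{3}$$

**Step 2: follow the smoothed entropy.** Define the symmetric random matrices

$$B_{t,s}=s\,\mathbb E_G\nabla^2\varphi_{Z_t,s}(Z_t+\sqrt sG),\qquad B_t=\frac1\Lambda\int_{s_0}^{s_1}B_{t,s}\frac{ds}s .$$

By (F3), $B_{t,s}\preceq I$ and $\mathbb E\operatorname{tr}B_{t,s}=sJ_{Z_t}(s)$. Gaussian integration by parts gives

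$$B_{t,s}=\sqrt s\,\mathbb E_G\big[\nabla\varphi_{Z_t,s}(Z_t+\sqrt sG)\,G^\top\big],$$

so Bessel's inequality gives $\mathbb E\operatorname{tr}B_{t,s}^2\le sJ_{Z_t}(s)$. Averaging over $s$ and using (F1),

$$B_t\preceq I,\qquad\mathbb E\operatorname{tr}B_t^2\le\mathbb E\operatorname{tr}B_t=\frac2\Lambda\big(h_{Z_t}(s_1)-h_{Z_t}(s_0)\big)\le b.\tag{4}$$

The last inequality applies Lemma 2 to $(Z_t,m)$ at $s_1$ and to $(Y,Z_t)$ at $s_0$. The two mean squared differences add up to $\ell$. In particular $b\ge0$.

Let $\gamma_s$ be the $N(0,sI)$ density. By Itô's formula, $p_t(y)=\mathbb E\gamma_s(y-Z_t)$ satisfies

$$\partial_tp_t(y)=\tfrac12\,\mathbb E\operatorname{tr}\big(\Gamma_t^2\,\nabla^2\gamma_s(y-Z_t)\big).$$

Multiply by $-1-\ln p_t(y)$, integrate over $y$ and $t$, and integrate by parts in $y$. This gives

$$h_{Z_T}(s)-h_m(s)=\frac1{2s}\int_0^T\mathbb E\operatorname{tr}(\Gamma_t^2B_{t,s})\,dt.$$

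Fubini's theorem applies here. Indeed, $|\ln p_t(y)|=O(1+|y|^2)$ uniformly in $t$ and $s\in[s_0,s_1]$, and the fourth moment assumption makes $\mathbb E\int_0^T(1+|Z_t|^2)\operatorname{tr}\Gamma_t^2\,dt$ finite.

Now integrate over $s$, and use $h_{Z_T}(s)\ge h_Y(s)-u(T)/(2s)$ from Lemma 2. We obtain $\int_0^T\mathbb E\operatorname{tr}(\Gamma_t^2B_t)\,dt\ge a-u(T)$. Since $\omega\ge\lambda$, it follows that

$$\int_0^T\mathbb E\operatorname{tr}\big(\Gamma_t^2(\omega I-\lambda B_t)\big)dt\le\omega\ell-\lambda a.\tag{5}$$

**Step 3: complete the square.** Put $v=t+\omega$ and $A_t=vI-\lambda B_t\succ0$. Expanding the squared Frobenius norm of $A_t^{1/2}\Gamma_t-A_t^{-1/2}$ shows that

$$2\operatorname{tr}\Gamma_t-\operatorname{tr}(\Gamma_t^2A_t)\le\operatorname{tr}A_t^{-1}.\tag{6}$$

For every real $\beta\le1$,

$$\frac1{v-\lambda\beta}-\frac{1-\beta}v-\frac\beta{v-\lambda}=\frac{\lambda^2(\beta^2-\beta)}{v(v-\lambda)(v-\lambda\beta)}\le\frac{\lambda^2(\beta^2-\beta)}{v^2(v-\lambda)},$$

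as one sees by treating $\beta<0$ and $0\le\beta\le1$ separately. Sum over the eigenvalues of $B_t$ and use (4):

$$\mathbb E\operatorname{tr}A_t^{-1}\le\frac d{t+\omega}+b\Big(\frac1{t+\omega-\lambda}-\frac1{t+\omega}\Big).$$

Combining this with (3), (5) and (6) gives

$$2h(Y\mid M)\le d\ln\frac{2\pi(T+\omega)}{T\omega}+\omega\ell-\lambda a+b\ln\frac\omega{\omega-\lambda}.$$

Let $T\to\infty$, and note that $\omega/(\omega-\lambda)\le1+\lambda$. ∎

**Proof of the lower bound.** Take any sequence of deterministic designs, and let $N=n-\lceil\sqrt{nd}\,\rceil$. By (1) and Lemma 1,

$$\mathbb E|W_n|^2\ge(1-o(1))\big(nL+\pi d^2/8\big).$$

It therefore suffices to prove

$$L/d\ge(1-o(1))\,g(x)/\ln d.\tag{7}$$

Since $g(x)\le(1+o(1))\ln d$, we may assume $L\le d$. Passing to subsequences, we may also assume that $L/d$ either tends to zero or is bounded away from zero.

Fix a small $\varepsilon>0$ and set

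$$s_0=1/\varepsilon,\qquad s_1=\varepsilon d,\qquad\Lambda=\ln(\varepsilon^2d),\qquad\lambda=\Lambda+2\ln\Lambda,\qquad\Xi=H(s_1)-H(s_0)\ge0.$$

For large $d$ we have $\lambda-\ln(1+\lambda)\ge\Lambda$ and $\ln d\le1+\lambda=(1+o(1))\ln d$.

*Intermediate scales.* Apply Lemma 4 to each pair $(Y_i,M_i)$, and let $\bar a,\bar b$ be the averages of $a,b$. Lemma 3, (F1) and (2) give

$$H^Y(s)-H^+(s)\ge H(s+1)-H(s)-C\sqrt{d/s}\qquad(s_0\le s\le s_1).$$

Integrating, and using $H(s_0+1)-H(s_0)\le d/(2s_0)$,

$$\frac\Lambda2\bar a\ge H(s_1)-H(s_0+1)-C\sqrt{ds_1}\ge\Xi-C\sqrt\varepsilon\,d.$$

The same estimates give, for large $d$,

$$\frac\Lambda2\bar b=H^+(s_1)-H^Y(s_0)+\frac L{2s_0}\le\Xi+\varepsilon d.$$

Hence $\lambda\bar a-\bar b\ln(1+\lambda)\ge2\Xi-C\sqrt\varepsilon\,d$.

The memory constraint gives $S\ln2\ge h(Y_i)-h(Y_i\mid M_i)$. Lemma 3 at $s=0$ gives $H^Y(0)\ge H(1)-3\sqrt d$. So Lemma 4 yields, for every $\omega\ge1+\lambda$,

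$$2S\ln2\ge2H(1)+2\Xi-d\ln\frac{2\pi}\omega-\omega L-C\sqrt\varepsilon\,d.\tag{8}$$

*Extreme scales.* Define $\mathcal E$ by

$$2H(1)+2\Xi=2H(s_1)-2\big(H(s_0)-H(1)\big)=d\Big[\ln\Big(2\pi e\cdot\frac{\pi d}8\Big)-\mathcal E\Big].$$

By (F1) and (F2), $2H(s_1)\ge d\ln(2\pi e\varepsilon d)$ and $2(H(s_0)-H(1))\le d\ln(1/\varepsilon)$. Thus $\mathcal E\le C_\varepsilon$ in all cases.

We claim that $\mathcal E\le o(1)$ when $L=o(d)$. Combine Lemmas 2 and 3 with (2) and $H(s+1)-H(s)\ge J(s+1)/2$. For $0<s\le d$ this gives

$$\frac{J(s+1)}2\le\Big(\kappa+\frac1{s+1}\Big)\sqrt{J(s+1)}+\frac{\ln2}{s+1}+\frac L{2s}+3\sqrt{\frac dN}\sqrt{\frac ds}.\tag{9}$$

At $s=s_1-1$ the last three terms tend to zero. So $J(s_1)\le4\kappa^2+o(1)=8/\pi+o(1)$. By (F2) and Jensen's inequality,

$$2H(s_1)\ge d\ln\Big(2\pi e\cdot\frac{\pi d}{8}\Big)-o(d).$$

For each fixed $s>0$, (9) gives $J(s+1)=o(d)$. Also $J(s+1)\le d$. By dominated convergence, $2(H(s_0)-H(1))=\int_1^{s_0}J=o(d)$. This proves the claim.

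*Choice of $\omega$.* Put $\delta=x/\ln d=\frac\pi8d\,4^{-S/d}$. Inequality (8) becomes

$$\omega L/d\ge1+\ln(\omega\delta)-\mathcal E-C\sqrt\varepsilon.\tag{10}$$

Take $\omega=\max(1+\lambda,1/\delta)$. Then $1+\ln(\omega\delta)\ge1$, and

$$\frac{1+\ln(\omega\delta)}\omega\ge(1-o(1))\frac{g(x)}{\ln d}.$$

Indeed, if $\omega=1/\delta$, the left side is $x/\ln d$ and $x\le1$. Otherwise $\omega=(1+o(1))\ln d$ and $1+\ln(\omega\delta)=g(\omega\delta)\ge g(x)$.

If $L/d$ is bounded away from zero, the left side of (10) tends to infinity and absorbs both error terms. If $L=o(d)$, the errors cost a factor $1-C\sqrt\varepsilon-o(1)$. Since $\varepsilon$ is arbitrary, (7) follows. ∎

### A.3 Proof of Proposition 1 and the Upper Bound in Theorem 1

**Proof of Proposition 1.** Let $\kappa=\inf_{|u|=1}\mathbb E|\langle u,X_1\rangle|$. Under Assumption G this is $\sqrt{2/\pi}$. Under Assumption B we have $\mathbb E\langle u,X_1\rangle^4\le3+K^2$, so Hölder's inequality gives $\kappa\ge(3+K^2)^{-1/2}$. Constants in this proof may depend on $K$.

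Fix $\varepsilon\in(0,1)$ and put

$$R_0=\frac d{2\kappa},\qquad R=(1+\varepsilon)R_0,\qquad r=Re^{2\varepsilon}2^{-S/d}.$$

The hypotheses give $r^2=o(d)$.

*The net.* Rogers (1957) proved that, for $d\ge3$, there is a periodic covering of $\mathbb R^d$ by equal balls with density at most $d\ln d+d\ln\ln d+5d$. Let $\mathcal N$ be the centers of such a covering with radius $r$.

For large $d$, the expected number of points of $\mathcal N_i$ of norm at most $R$ is at most $d^2(R/r)^d=d^2e^{-2\varepsilon d}2^S$. By Markov's inequality, this number exceeds $2^S/2$ with probability at most $e^{-\varepsilon d}$.

*The ideal walk.* Consider one epoch of length $n\le n_0$. Omit the sign $\zeta$, and run the walk without the failure rule:

$$w_i=w_{i-1}+z_iX_i+e_i.$$

The law of $\mathcal N_i$ is invariant under translations and orthogonal maps. Hence $e_i$ is independent of the past and of $X_i$, is spherically symmetric, and satisfies $|e_i|\le r$.

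Let $R_1=(1+\varepsilon/2)R_0$, let $u_i$ be the unit vector used at step $i$, and define

$$\xi_i=-|\langle u_i,X_i\rangle|+\langle u_i,e_i\rangle+\frac{|z_iX_i+e_i|^2}{2R_1}.$$

Whenever $|w_{i-1}|\ge R_1$, we have $|w_i|-|w_{i-1}|\le\xi_i$. Given the past, $\xi_i$ has mean at most $-\kappa+(d+r^2)/(2R_1)\le-\kappa\varepsilon/4$ for large $d$. Its sub-exponential norm is $O(1)$, because $\langle u_i,e_i\rangle$ is sub-Gaussian at scale $r/\sqrt d$. So $\mathbb E[e^{\eta\xi_i}\mid\text{past}]\le1$ for some $\eta=\eta_\varepsilon>0$.

Suppose $|w_j|>R$, and let $i<j$ be the last index with $|w_i|<R_1$. Then either $|w_{i+1}-w_i|>\varepsilon R_0/4$ or $\sum_{l=i+2}^j\xi_l\ge\varepsilon R_0/4$. For fixed $i,j$, both events have probability exponentially small in $d$.

A union bound shows that the epoch fails with probability at most $Cn_0^2e^{-cd}$, where $c=c_\varepsilon>0$. Choose $n_0=\lfloor e^{cd/10}\rfloor$.

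The real imbalance, the ideal imbalance and every $w_i$ have norm at most $\sum_{i\le n}(|X_i|+r)$. This sum has fourth moment at most $Cn_0^4d^2$. By Cauchy–Schwarz, the failure event contributes $o(1)$ to each second moment. We may therefore analyze the ideal walk, for which

$$\mathbb E|w_n|^2\le R^2+o(1),\qquad W_n=w_n-\sum_{i\le n}e_i .$$

This gives $\mathbb E|W_n|^2\le2R^2+2nr^2+o(1)$, which suffices under Assumption B.

*The Gaussian constant.* Let $T=\lceil d\ln(1/\varepsilon)\rceil$, so that $Tr^2=o(d^2)$. If $n\le T$, then $\mathbb E|W_n|^2\le(R+o(d))^2$. Otherwise write

$$W_n=V-\sum_{i\le n-T}e_i,\qquad V=w_{n-T}+\sum_{i>n-T}z_iX_i=w_n-\sum_{i>n-T}e_i .$$

Then $\mathbb E|V|^2\le(R+o(d))^2$. Let $\bar V$ be the conditional mean of $V$ given the history up to time $n-T$. Lemma 1, started from $w_{n-T}-\bar V$, gives $\mathbb E|V-\bar V|^2\ge(1-\varepsilon)R_0^2$. Hence $\mathbb E|\bar V|^2\le5\varepsilon R_0^2$ for large $d$.

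Only $\bar V$ contributes to the cross term, so

$$\mathbb E|W_n|^2\le(R+o(d))^2+nr^2+2\sqrt{5\varepsilon}\,R_0\sqrt{n}\,r\le(1+C\sqrt\varepsilon)\,R_0^2\,(1+n4^{-S/d}).$$

*Several epochs.* The signs $\zeta$ make the design fair and the epoch sums orthogonal. There are at most $1+n/n_0$ epochs, and $1/n_0=o(4^{-S/d})$ because $S=o(d^2)$. Sum the bounds and let $\varepsilon\to0$ slowly. Under Assumption G, $R_0^2=\pi d^2/8$. ∎

**Upper bound in Theorem 1.** For $x\le1$ this is Proposition 1. For $x>1$, put

$$q=\ln\Big(\frac\pi8d\ln d\Big)=(1+o(1))\ln d,\qquad k=\Big\lfloor\frac{2S\ln2}q\Big\rfloor=\Big\lfloor d-\frac{d\ln x}q\Big\rfloor.$$

Suppose $k\ge\sqrt d$. Then $4^{-S/k}\le e^{-q}$ and $S=O(k\ln d)=o(k^2)$, so Proposition 1 applies to the first $k$ coordinates. Each remaining coordinate is independent of the assignments and contributes exactly $n$. The total is at most

$$n(d-k)+(1+o(1))\Big(\frac{\pi d^2}8+\frac{nd}{\ln d}\Big)=(1+o(1))\Big[\frac{\pi d^2}8+\frac{nd}{\ln d}(1+\ln x)\Big].$$

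If $k<\sqrt d$, Bernoulli randomization gives $nd\le n(d-k)+n\sqrt d$, which satisfies the same bound. ∎

### A.4 Proof of Theorem 2

**Lemma 5.** *In the setting of Lemma 3, let $X$ instead satisfy Assumption B. For $s\ge1$,*

$$h_{m+zX}(s)\ge h_m(s+1)-C_K\big(ds^{-3/2}+\sqrt{d/s}\big)-\ln2.$$

*Proof.* We first compare $X$ with a Gaussian vector. Let $U=Z+\sqrt sG$ for any square-integrable $Z$. Write $p=e^{-\varphi}$ for its density and $\mathbf e_j$ for the $j$th basis vector. For $|y|\le K$,

$$R_y:=\frac{p(U-y\mathbf e_j)}{p(U)}=\mathbb E\big[e^{yG_j/\sqrt s-y^2/(2s)}\mid U\big],\qquad\partial_j\varphi(U)=\frac{\mathbb E[G_j\mid U]}{\sqrt s}.$$

By conditional Jensen,

$$\|R_y-1\|_3\le C_Ks^{-1/2},\qquad\|R_y-1-y\,\partial_j\varphi(U)\|_2\le C_Ks^{-1}.$$

Put $J_j=\mathbb E(\partial_j\varphi(U))^2\le1/s$. The inequality $R\ln R\ge(R-1)+\frac12(R-1)^2-\frac16(R-1)^3$ gives

$$\mathbb E\varphi(U+y\mathbf e_j)-h(U)=\mathbb E[R_y\ln R_y]\ge\tfrac12y^2J_j-C_Ks^{-3/2}.$$

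Let $\xi$ be independent of $U$, with mean zero, variance one and $|\xi|\le K$. The divergence of $U+\xi\mathbf e_j$ from $U$ is at most $\|\mathbb E_\xi R_\xi-1\|_2^2\le C_Ks^{-2}$. Therefore

$$h(U+\xi\mathbf e_j)\ge h(U)+J_j/2-C_Ks^{-3/2}.$$

If $\xi$ is standard Gaussian instead, de Bruijn's identity in direction $j$ gives $h(U+\xi\mathbf e_j)\le h(U)+J_j/2$. Replacing the coordinates of $X$ one at a time proves

$$h_{m+X}(s)\ge h_m(s+1)-C_Kds^{-3/2}.$$

Next we account for the sign. Take $U=m+X+\sqrt sG$, with density $p=e^{-\varphi}$. By symmetry of $X$, the density of $m+zX+\sqrt sG$ is at most $2p$. Hence

$$h_{m+zX}(s)\ge\mathbb EF(zX)-\ln2,\qquad F(y)=\varphi(m+y+\sqrt sG).$$

Given $(M,G)$, symmetry also gives

$$\mathbb EF(zX)\ge\mathbb EF(X)-\tfrac12\mathbb E|F(X)-F(-X)|\ge\mathbb EF(X)-\sqrt{\operatorname{Var}F(X)}.$$

By (F3), resampling coordinate $j$ increases $F$ by at most $2K|\partial_j\varphi(U)|+2K^2/s$. The one-sided Efron–Stein inequality and (F1) then bound the expected conditional variance by $C_Kd/s$. Finally, $\mathbb EF(X)=h_{m+X}(s)$. ∎

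**Proof of Theorem 2.** Take $N=n$, so that $\mathbb E|W_n|^2\ge nL$ by (1). We may assume $L\le d$. Lemmas 2 and 5 and (2) give, for $1\le s\le d$,

$$H(s+1)-H(s)\le\frac L{2s}+C_K\big(ds^{-3/2}+\sqrt{d/s}\big).$$

Summing over $s=1,\dots,d-1$ gives $H(d)-H(1)\le\frac L2\ln d+C_Kd$.

By (F2), $H(d)\ge\frac d2\ln(2\pi ed)$. Each $m_i$ takes at most $2^S$ values, so $H(1)\le S\ln2+\frac d2\ln(2\pi e)$. Thus

$$L\ln d\ge d\ln d-2S\ln2-C_Kd,$$

which is the stated lower bound.

For the limit, Bernoulli randomization handles $\theta=0$. For $\theta>0$, apply Proposition 1 to $k=\min(d,\lfloor2S\ln2/q\rfloor)$ coordinates, with $q$ as in A.3. This gives $D\le n(d-k)+C_K(d^2+nd/\ln d)$, and $k/d\to\min(\theta,1)$. ∎

### A.5 Other Proofs

**Proof of Theorem 3.** Write $f_i=f(X_i)$ and $Q=K\sqrt{dS}$. Necessarily $K\ge1$. We may assume $Q\le d$, and then $S\le Q$.

*Claim.* Let $B=\sum z_if_i$ over a window of $t\le4Q$ consecutive arrivals. For any fixed set $\mathcal U$ of at most $4^S$ vectors in the unit ball,

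$$\Big\|\max_{u\in\mathcal U}|\langle B,u\rangle|\Big\|_2\le CQ.\tag{11}$$

To prove it, let $P_i$ project onto the span of the earlier feature vectors in the window, and put $r_i=(I-P_i)f_i$. Each $z_iP_if_i$ has conditional mean of norm at most one and conditional mean squared norm at most $t$. Hence $\sum z_iP_if_i$ has $L^2$ norm at most $2t$.

Now split $\sum z_i\langle r_i,u\rangle$ according to whether $|\langle r_i,u\rangle|$ exceeds $Q/S$.

- The $r_i$ are mutually orthogonal, so $\sum\langle r_i,u\rangle^2\le K^2d=Q^2/S$. The large terms therefore total at most $Q$, for every $u$.
- Each small term has conditional second moment at most one, so the total drift is at most $t$. Freedman's inequality bounds the probability that the martingale part exceeds $y$ in absolute value by $2\exp\big(-cy^2/(t+yQ/S)\big)$. By a union bound, its maximum over $\mathcal U$ has $L^2$ norm at most $C(\sqrt{tS}+Q)\le CQ$.

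This proves (11).

We apply the claim twice. First, the drift $\mathbb E[z_if_i\mid\text{past}]$ is a function of $M_{i-1}$ with values in the unit ball. Expanding $|B|^2$ and applying (11) to each prefix of the window gives

$$\mathbb E|B|^2\ge t(d-CQ).$$

This settles the case $n\le4Q$.

Second, let $\bar B$ be the conditional mean of $B$ given the states just before and just after the window. It takes at most $4^S$ values. So $\mathbb E|\bar B|^2=\mathbb E\langle B,\bar B\rangle\le CQ\,(\mathbb E|\bar B|^2)^{1/2}$, which gives $\mathbb E|\bar B|^2\le CQ^2$.

For $n>4Q$, partition the arrivals into windows with lengths between $Q$ and $4Q$. Fixing all boundary states imposes a separate condition on each window's covariates. The window sums are therefore conditionally independent, with conditional means $\bar B$. Adding their conditional variances,

$$\mathbb E\Big|\sum_{i\le n}z_if_i\Big|^2\ge\sum_{\text{windows}}\big(\mathbb E|B|^2-\mathbb E|\bar B|^2\big)\ge n(d-CQ).\qquad∎$$

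**Proof of Corollary 1.** Fix a smooth $\psi$ supported inside $(0,1)^p$ with $\int\psi^2=1$. For an integer $k$, put $d=k^p$ and

$$f_j(y)=\sqrt d\,\psi(ky-j),\qquad j\in\{0,\dots,k-1\}^p.$$

These features satisfy the hypotheses of Theorem 3 with $K=\|\psi\|_\infty$. Choose $k=\lceil C_pS^{1/p}\rceil$ so that the bound there is at least $nd/2$.

For each $\epsilon\in\{\pm1\}^d$, let $\mu_\epsilon=ck^{-\alpha}d^{-1/2}\langle\epsilon,f\rangle$. The bumps have disjoint supports, so $\mu_\epsilon$ satisfies the derivative bounds when $c=c_{p,\alpha}$ is small enough. Averaging over uniform $\epsilon$,

$$\mathbb E_\epsilon\,\mathbb E\Big(\sum_iz_i\mu_\epsilon(X_i)\Big)^2\ge\tfrac12c^2k^{-2\alpha}n.$$

Some $\epsilon$ attains at least this average. ∎
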